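# Solving two-variable inequalities with small coefficients in subquadratic arithmetic time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the exact feasibility problem for $m$ linear inequalities in $n$ variables, with at most two variables in each inequality. We assume that the coefficients are ratios of integers of absolute value at most $B$. We give a randomised algorithm which, with high probability, finds a solution or reports that none exists in $\tilde O(m^{1+o(1)}n^{3/4}\log B)$ arithmetic operations. The coefficients may have any signs and the variables need not be bounded. The previous best bounds, $\tilde O(mn+n^3)$ of Cohen and Megiddo and $\tilde O(mn+n^{3/2}m^{3/4})$ of Karczmarz, do not depend on $B$ but are never below $mn$. Our bound also holds for computing the costs of generalised shortest paths and for testing a generalised flow for minimum cost, when the gains and costs are such ratios.

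## 1 Introduction

A *two-variable system* is a system of linear inequalities, each involving at most two variables. Such systems are the duals of generalised flow problems. If an arc $(u,v)$ has cost $c$ and multiplies its flow by a gain factor $\gamma$, then the node prices must satisfy $y_u\le\gamma y_v+c$. Deciding whether consistent prices exist is the optimality test for minimum-cost generalised flows, and it is the main subroutine of Wayne's algorithm [19]. The problem includes negative-cycle detection and also arises in program verification [18]. We denote by $n$ the number of variables, by $m$ the number of inequalities, and by $B$ the largest absolute value of a numerator or denominator in the input.

One approach is continuous optimisation. The interior-point methods of [11, 12] solve two-variable programs to high accuracy in nearly linear time when they are sufficiently dense. An exact answer may require accuracy $B^{-\Theta(n)}$, which multiplies their bounds by at least $n$.

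The other approach works with the paths and cycles of the underlying network. Aspvall and Shiloach [1] gave a polynomial algorithm of this kind, and Megiddo [15] gave a strongly polynomial one. Hochbaum and Naor [10] obtained the deterministic bound $O(mn^2\log m)$. Using randomisation, Cohen and Megiddo [5] obtained $\tilde O(mn+n^3)$, and Karczmarz [13] obtained $\tilde O(mn+n^{3/2}m^{3/4})$.¹

To our knowledge, all previous bounds for the general problem are at least $mn$. Our main result is a randomised exact algorithm which uses
$$\tilde O(m^{1+o(1)}n^{3/4}\log B)$$
arithmetic operations. This is polynomially smaller than $mn$ whenever $m\le n^{O(1)}$ and $\log B\le n^{1/4-\Omega(1)}$. For polynomial $B$, the exponent of $n$ drops from $9/4$ to $7/4$ on sparse systems, and from $3$ to $11/4$ when $m=\Theta(n^2)$. The algorithm is not strongly polynomial, and it does not optimise a general linear objective.

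Our starting point is Radzik's algorithm for maximum generalised flows [17]. It exploits the fact that a nonzero expression in few input numbers cannot be very small. At high precision, most of the network can therefore be contracted or by-passed. Radzik asked whether such operations could also help in the minimum-cost setting. We show that they speed up its feasibility subroutine.

The difficulty is that gains amplify errors. Along the path $y_1\le 2y_0,\ y_2\le 2y_1,\dots$, an error of $2^{-n}$ grows to a constant. A point which almost satisfies every inequality may thus be far from every solution, and it does not show which inequalities can be discarded.

We overcome this in two stages.

1. From an approximation with $\Theta(r\log B)$ bits we obtain the *exact* least and greatest solutions of a system which lacks only $\tilde O(n/r)$ inequalities.
2. We restore these inequalities one at a time. The two extreme solutions allow us to run Dijkstra's algorithm with arbitrary gains, and so to approximate the next extreme solutions themselves. Then all but $\tilde O(\sqrt n)$ nodes can be by-passed, and we finish exactly.

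The first stage costs about $mr\log B$. The second costs about $m\sqrt n\log B$ per inequality. We take $r=n^{3/4}$.

Several tools come from earlier work. We use the shortest-path algorithm of Hair, Li, Li and Zhang [8] and the decomposition of Bernstein, Nanongkai and Wulff-Nilsen [3] as subroutines. We also use ball growing [2], layer separators [4] and parametric search [16]. Karczmarz, Nadara and Sokołowski [14] used best rational approximations to compute exact shortest paths with fractional weights. Dadush, Koh, Natura and Végh [6] build up two-variable systems incrementally, and use Dijkstra's algorithm when no gain exceeds 1.

¹ In our bounds, $\tilde O(\cdot)$ suppresses factors polylogarithmic in $m\log B$.

## 2 Definitions

A *network* $G=(V,E)$ has a variable $y_v$ for each node. Each arc $e=(u,v)$ has a function $f_e(t)=\gamma_et+c_e$ with gain $\gamma_e>0$, and represents the inequality $y_u\le f_e(y_v)$. Loops and multiple arcs are allowed. A walk implies the inequality given by composing its functions.

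The *slack* of $e$ is $s_e(y)=f_e(y_v)-y_u$, and $e$ is *tight* if its slack is zero. A vector $y$ is a *solution* if all slacks are non-negative. It is an *$\varepsilon$-solution* if $s_e(y)\ge-\varepsilon(1+\gamma_e)$ for all $e$. Operations and comparisons on vectors are coordinatewise.

The solutions form a convex set closed under maximum and minimum. Hence a box $[L,U]$ which contains a solution contains a least and a greatest one. The *mirror* of $G$ is the network, with reversed arcs, obtained by substituting $-y$ for $y$. The *homogeneous version* of $G$ has all $c_e$ replaced by 0.

A *bracket* of a network is a pair of its solutions $a\le b$. A *balancing labeling* is a vector $\phi>0$ with $\phi_u=\gamma_e\phi_v$ for each arc $e=(u,v)$. In the variables $y_v/\phi_v$, a network with such a labeling is a system of difference constraints.

A network is *$B$-bounded* if each $f_e(t)$ equals $(pt+p')/q$ for some integers with $1\le p,q\le B$ and $|p'|\le B$. The inverse $f_e^{-1}$ has the same form, so the mirror is $B$-bounded too. We assume that $n$ is large and $n=O(m)$, and we increase $B$ when necessary so that $B\ge4n$.

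We count additions, subtractions, multiplications, divisions and comparisons at unit cost. Statements about randomised procedures hold with failure probability at most $(m\log B)^{-c}$, for any chosen constant $c$. We need two known results.

**Theorem 1 ([8]).** *A randomised algorithm computes single-source distances in a directed graph with real weights and no negative cycle in $m^{1+o(1)}$ operations.*

Distances are easy to verify. So by repeating this algorithm under a time limit we can also detect negative cycles and solve difference constraints. A *shortest-path computation* means one such call on a graph of size proportional to the network in question, together with nearly linear additional work.

**Theorem 2 ([3]).** *There is a constant $c_0$ with the following property. Given a directed graph with non-negative lengths and $\Delta>0$, we can delete a random set of arcs in $\tilde O(m)$ operations so that:*

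- *any two nodes of a remaining strong component are at distance at most $\Delta$ in the original graph;*
- *any fixed set of arcs of total length at most $\Delta/(c_0\log^2n)$ survives with probability at least $1/2$.*

In [3] the lengths are integers, and an arc of length $\sigma$ is deleted with probability $O(\sigma\log^2n/\Delta+n^{-10})$. The form above follows by merging parallel arcs, capping lengths at $2\Delta$, and rounding them up to multiples of $\Delta/n^3$. Very small graphs are padded with isolated nodes.

Brackets play the role that potentials play for ordinary shortest paths.

**Lemma 1.** *Suppose the nodes are partitioned into ordered groups, and every arc between different groups points to the earlier one. Suppose each group has a bracket $a\le b$ of the subnetwork it induces, and $a\le L\le U\le b$. In $\tilde O(m)$ operations we can find the greatest and least solutions in $[L,U]$, or conclude that there are none. For the greatest solution we also obtain, from each node, a simple path of tight arcs to a node at its upper bound.*

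*Proof.* Process the groups in order. Start the label of each node $u$ at the minimum of $U_u$ and the values $f_e(y_v)$ over its arcs into earlier groups. If a label is below $a_u$, there is no solution in $[L,U]$.

Arcs of the group incident to a node with $a_v=b_v$ hold throughout $[a,b]$ and can be ignored. Give every other node the key $(y_v-a_v)/(b_v-a_v)$. The vector $a+\theta(b-a)$ is a solution of the group for each $\theta\in[0,1]$. So if $v$ has key $\theta$, the label $f_e(y_v)$ proposed for $u$ has key at least $\theta$. Dijkstra's algorithm therefore ends with all arcs of the group satisfied.

Each label is implied by an upper bound along a path, so the result is the greatest solution below $U$. Finally, compare it with $L$. For the least solution use the mirror. ∎

## 3 From an approximation algorithm to an exact one

The first stage uses the following approximation algorithm, presented in Section 7. We need its cost to be linear in the number of bits of precision.

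**Theorem 3.** *Let all $|c_e|$, $|L_v|$ and $|U_v|$ be at most $R$, where $R\ge2$, and let $0<\varepsilon<1$. With $\tilde O(\log(R/\varepsilon))$ shortest-path computations we can do one of the following:*

- *conclude that $G$ has no solution in $[L,U]$;*
- *find an $\varepsilon$-solution $y\in[L-3\varepsilon,U+3\varepsilon]$ such that $x\le y$ for every solution $x\in[L,U]$.*

Our main theorem is exact.

**Theorem 4.** *Let $G$ be a $B$-bounded network, and let the entries of $L$ and $U$ have absolute values at most $B^{O(n)}$. A randomised algorithm decides whether $G$ has a solution in $[L,U]$, and if so computes the least and greatest ones, in $\tilde O(m^{1+o(1)}n^{3/4}\log B)$ operations.*

It implies the result stated in the introduction.

**Theorem 5.** *Given a two-variable system whose coefficients are ratios of integers of absolute value at most $B$, a randomised algorithm finds a solution, or reports that none exists, in $\tilde O(m^{1+o(1)}n^{3/4}\log B)$ operations.*

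*Proof.* Clear the denominators in each inequality, replacing $B$ by $B^3$. We use the doubling of variables from [9]. Introduce variables $y_i$ and $y_{-i}$, standing for $x_i$ and $-x_i$. An inequality in two variables can be written as $qy_u-py_v\le p'$ with $p,q>0$. Include it together with $py_{-v}-qy_{-u}\le p'$. Treat inequalities in one variable in the same way; they become bounds.

A solution $x$ gives a solution $y$. Conversely, a solution $y$ gives the solution $x_i=(y_i-y_{-i})/2$.

Each row of the augmented matrix has at most three nonzero entries. By Cramer's rule and Hadamard's inequality, every non-empty face of the new polyhedron contains a point with all coordinates in $[-M,M]$, where $M=(2B)^{2n}$. Add these bounds and apply Theorem 4. ∎

In the *generalised shortest path problem*, one unit of flow starts at a node $s$ of an uncapacitated network with gains and costs. Flow is conserved at all other nodes except a sink $t$, and the cost is to be minimised.

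**Corollary 1.** *Suppose the gains and costs are ratios of integers of absolute value at most $B$. Within the bound of Theorem 5 we can:*

1. *compute the costs of the generalised shortest paths from all nodes, or detect that a circulation of negative cost exists;*
2. *decide whether a given feasible flow in a capacitated generalised network has minimum cost.*

*Proof.* The dual of the first problem maximises $y_s$ subject to $y_t=0$ and $y_u\le\gamma_ey_v+c_e$. It is infeasible exactly when a circulation of negative cost exists. Otherwise, the greatest value of $y_s$ in the box $[-M',M']^V$ is concave and non-decreasing in $M'\ge M$. It is constant if the optimum is finite, and strictly increasing if not. So it suffices to apply Theorem 4 with $M'=M$ and $M'=2M$.

In the second problem, complementary slackness gives a two-variable system. ∎

## 4 Splitting, by-passing and restoring nodes

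For an integer $r$ with $\sqrt n\le r\le n$, put
$$\tau=B^{-40r},\qquad \varepsilon=B^{-50r}.$$
This notation is used in Sections 4–6, where all networks are $B$-bounded unless stated otherwise. For a vector $y$, let $\nu_v=1+|y_v|$. Solving $s_e(y)=f_e(y_v)-y_u$ for either variable shows that
$$\max\{\nu_u,\nu_v\}\le 2B\min\{\nu_u,\nu_v\}+B|s_e(y)|. \tag{1}$$

We use two theorems, proven in Sections 5 and 6. The first says that the nearly tight arcs form simple subnetworks which meet in few nodes.

**Theorem 6.** *Let $G$ have $n'\le n$ nodes and $m'$ arcs, and let $y$ be any vector. In $O(m'+n'r\log B)$ operations we can find disjoint node sets $S$ and $X$, a number $\eta\in[B^{-22r},B^{-18r}]$, and arc-disjoint subnetworks $H_0,H_1,\dots$, called blocks, with the following properties.*

*(a) A node outside $X$ belongs to at most one block, and a node of $S$ can belong only to $H_0$. Both $|X|$ and the number of incidences between blocks and nodes of $X$ are $\tilde O(n'/r)$.*

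*(b) Each block other than $H_0$ comes with a balancing labeling with values in $[B^{-r},B^r]$.*

*(c) The nodes of $H_0$ lie in $S\cup X$. We obtain a vector $\hat y$ on $S\cup V(H_0)$ at which all arcs of $H_0$ are tight. It is within $B^{-18r}$ of $y$, and within $\eta$ of $y$ on $S$.*

*(d) An arc $e=(u,v)$ in no block has $|s_e(y)|>\tau\min\{\nu_u,\nu_v\}$. If it has an end in $S$, then also $|s_e(y)|\ge B^2\eta$.*

The second says that Lemma 1 becomes applicable after few nodes are removed.

**Theorem 7.** *With $\tilde O(r\log B)$ shortest-path computations we can conclude that $G$ has no solution in $[L,U]$, or find a set $X$ of $\tilde O(n/r)$ nodes together with ordered groups and brackets for $G-X$ as in Lemma 1. Every solution of $G$ in $[L,U]$ lies within these brackets.*

**Splitting nodes.** To split a node $x$, replace it by two nodes $x'$ and $x''$ with the same bounds as $x$. Node $x'$ takes the arcs leaving $x$, and $x''$ takes the arcs entering $x$. The *link* of $x$ is the arc $y_{x''}\le y_{x'}$.

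A solution of the original network gives a solution of the split network with its links, by copying values. In the other direction we may take either $y_x=y_{x'}$ or $y_x=y_{x''}$. So the extreme solutions of the two networks correspond. Without its link, neither copy of $x$ lies on a cycle.

**Restoring a link.** The next lemma is the second stage of the algorithm.

**Lemma 2.** *Let $y^-$ and $y^+$ be the least and greatest solutions of $G$ in a box with entries of absolute value $B^{O(n)}$. After adding an arc $y_i\le y_j$, we can compute the new extreme solutions, or conclude that there are none, in $\tilde O(m\sqrt n\log B)$ operations.*

*Proof.* By symmetry it suffices to find the greatest solution. Take $r=\lceil\sqrt n\rceil$.

For $\theta\in[y^-_i,y^+_i]$, let $Y(\theta)$ be the greatest old solution in the box with $y_i\le\theta$. Its coordinates are continuous, concave and non-decreasing in $\theta$, and $Y_i(\theta)=\theta$. Lemma 1 computes $Y(\theta)$, using one group with bracket $y^-\le y^+$.

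The new greatest solution is $Y(\theta^*)$, where $\theta^*$ is the largest $\theta$ with $Y_j(\theta)\ge\theta$. If there is no such $\theta$, the new system is infeasible. We maintain an interval $[\theta_1,\theta_2]$ which contains $\theta^*$ if it exists.

*Testing a value.* If $Y_j(\theta)\ge\theta$, then $\theta^*\ge\theta$. Otherwise, the tight path from $j$ gives an affine upper bound on $Y_j$ which is exact at $\theta$. This bound excludes one of the two half-lines starting at $\theta$. So in $\tilde O(m)$ operations we can make any interior point of the interval one of its ends.

*Narrowing the interval.* A *round* starts with a target value $g_v$ for each node. Call $v$ *pending* while $Y_v(\theta_1)<g_v<Y_v(\theta_2)$. For a pending node, let $\theta_v$ be the least $\theta$ with $Y_v(\theta)\ge g_v$. This is coordinate $i$ of the least solution with $y_v\ge g_v$, so Lemma 1 computes it.

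Pick a random pending node $v$ and test $\theta_v$. Afterwards, either no node $w$ with $\theta_w\le\theta_v$ is pending, or none with $\theta_w\ge\theta_v$ is. With constant probability this removes a constant fraction of the pending nodes, whatever the answer of the test. So after $\tilde O(m)$ operations no node is pending, and the round ends.

In the first rounds, let $g_v$ be the median of the points $0,\pm1,\pm2,\pm4,\dots$ strictly inside $[Y_v(\theta_1),Y_v(\theta_2)]$, if there are any. After $O(\log(n\log B))$ rounds there are none. In $O(r\log B)$ further rounds, let $g_v$ be the midpoint. Then, with $y=Y(\theta_1)$,
$$Y_v(\theta_2)-Y_v(\theta_1)\le\varepsilon\nu_v\qquad\text{for all }v.$$

*By-passing nodes.* Apply Theorem 6 to $y$. By (d) and (1), an arc $(u,v)$ in no block has slack at least $\tau\nu_u/(3B)>\varepsilon\nu_u$ at $y$. It is therefore not tight at $Y(\theta)$ for any $\theta\in[\theta_1,\theta_2]$.

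Call the nodes of $X\cup\{i,j\}$ *terminals*, and let $k$ be their number. We build a network $N$ on the terminals. For each block and each ordered pair of its terminals, we add the inequalities implied by the following paths of the block, when they exist.

- In a block with balancing labeling $\phi$, take a shortest path for the non-negative lengths $s_e(y)/\phi_u$. All paths between the two terminals have the same gain, so this one gives the strongest inequality.
- In $H_0$, a path $P$ from $s$ to $t$ implies $z_s\le\gamma(P)z_t$, where $z$ is the displacement from $\hat y$ and $\gamma(P)$ is the product of the gains. Take three paths: an arbitrary one, one of least gain within $\{v:Y_v(\theta_2)>\hat y_v\}$, and one of greatest gain within $\{v:Y_v(\theta_1)<\hat y_v\}$.

Dijkstra's algorithm finds the last two paths as well. In the first set, the displacement $z$ of $Y(\theta_2)$ satisfies $\gamma_ez_v/z_u\ge1$. In the second, the displacement of $Y(\theta_1)$ satisfies $\gamma_ez_v/z_u\le1$. By (a), $k=\tilde O(\sqrt n)$, the network $N$ has $\tilde O(n)$ arcs, and its construction takes $\tilde O(m\sqrt n)$ operations.

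Fix $\theta\in[\theta_1,\theta_2]$. Label terminal $i$ with $\theta$ and every other terminal $t$ with $y^+_t$. We claim that $k$ Bellman–Ford passes over $N$ give $j$ the label $Y_j(\theta)$.

The labels never fall below $Y(\theta)$, because the arcs of $N$ are implied by $G$. If $Y_j(\theta)=y^+_j$, the claim follows. Otherwise the tight path from $j$ given by Lemma 1 ends at $i$. The terminals cut it into fewer than $k$ segments, each inside one block.

It suffices to show that each segment has a parallel arc of $N$ which is at least as strong at $Y(\theta)$. This is clear in a block with a balancing labeling. Along a tight segment in $H_0$, the displacement $Y(\theta)-\hat y$ is zero throughout, positive throughout, or negative throughout. The three chosen paths cover these three cases, which proves the claim.

*Finishing.* Run the $k$ passes with $\theta$ as a parameter, keeping every label affine on the current interval. In each pass, compute at every terminal the lower envelope of its candidate labels. Then perform a binary search over all breakpoints, using the test above. A pass costs $\tilde O(m)$ operations.

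At the end $Y_j$ is a known affine function on the interval. The largest point of the interval with $Y_j(\theta)\ge\theta$ is $\theta^*$. If there is no such point, the new system is infeasible. ∎

**Procedure** Solve$(G,L,U)$ stops as soon as one of its steps finds infeasibility.

1. Apply Theorem 7 with $r=\lceil n^{3/4}\rceil$, and intersect the bounds with the brackets.
2. Split the nodes of $X$ and leave out their links.
3. Compute the least and greatest solutions by Lemma 1.
4. Restore the links one at a time by Lemma 2.

**Proof of Theorem 4.** Step 1 loses no solution. In step 3, each node $x''$ is a group placed before the groups of $G-X$, and each $x'$ is a group placed after them. Their bounds serve as their brackets, so Lemma 1 applies. After step 4 we have the extreme solutions of the split network with all its links, and hence those of $G$.

Step 1 takes $\tilde O(m^{1+o(1)}n^{3/4}\log B)$ operations. Step 4 restores $\tilde O(n^{1/4})$ links at a cost of $\tilde O(m\sqrt n\log B)$ each. ∎

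## 5 Structure of the network when slacks are very small

In this section we prove Theorem 6. We first set aside the nodes whose values are very close to short fractions. We then show that, among the other nodes, short cycles of nearly tight arcs have gain exactly 1.

For $0\le h\le r$, put
$$Q_h=B^{4r+2h},\qquad \eta_h=B^{-22r+4h}.$$
Let $S_h$ be the set of nodes $v$ such that $y_v$ is within $\eta_h$ of a fraction whose numerator and denominator have absolute values at most $Q_h$. These sets increase with $h$.

Since $\eta_r<1/(2Q_r^2)$, the fraction is unique, and it is a convergent of the continued fraction of $y_v$. Denote it by $\hat y_v$. We find the partial quotients by doubling and bisection, stopping when the bound $Q_r$ is exceeded. This computes the fractions and the sets in $O(r\log B)$ operations per node.

**Lemma 3.** *Let $h<r$, and let an arc $e$ have an end in $S_h$. Either both its ends are in $S_{h+1}$ and it is tight at $\hat y$, or $|s_e(y)|\ge B^2\eta_h$.*

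*Proof.* Suppose $|s_e(y)|<B^2\eta_h$. Apply $f_e$ or $f_e^{-1}$ to the fraction at the end in $S_h$. The result has numerator and denominator at most $2BQ_h\le Q_{h+1}$ in absolute value. It is within $B\eta_h+B|s_e(y)|\le\eta_{h+1}$ of the value at the other end. So both ends are in $S_{h+1}$.

The slack $s_e(\hat y)$ is a fraction with denominator at most $BQ_r^2\le B^{13r}$. Its absolute value is at most $(B^2+B+1)\eta_r<B^{-13r}$, so it is zero. ∎

Call an arc $e=(u,v)$ *nearly tight* if $|s_e(y)|\le\tau\min\{\nu_u,\nu_v\}$. In the next lemma a walk may traverse arcs in either direction, and a reversed arc has the reciprocal gain.

**Lemma 4.** *If a closed walk through $v$ has at most $2r$ arcs, all nearly tight, and its gain is not 1, then $v\in S_0$.*

*Proof.* Let the walk have $l\le 2r\le B$ arcs. Compose the functions $f_e$ or $f_e^{-1}$ which carry the value at each node to the next node. By induction, the composition is $F(t)=(pt+p')/q$ for integers with $1\le p,q\le B^{l}$ and $|p'|\le lB^{l}$. We have $p\ne q$.

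By (1), $\nu$ grows by a factor of at most $3B\le B^2$ along each arc. For $0\le d<l$, step $d$ therefore makes an error of at most $\tau B^{2d+1}\nu_v$. The remaining steps multiply this error by at most $B^{l-1-d}$. Summing gives $|F(y_v)-y_v|\le\tau B^{4r}\nu_v$, so
$$\Bigl|y_v-\frac{p'}{q-p}\Bigr|\le\tau B^{6r}\nu_v .$$
The right-hand side is at most $\nu_v/2$. Hence $\nu_v\le2+2B^{2r+1}\le B^{4r}$, and the distance is at most $B^{-30r}\le\eta_0$. Both $|p'|$ and $|q-p|$ are at most $Q_0$. ∎

**Proof of Theorem 6.** Choose $h<r$ with $|S_{h+1}\setminus S_h|\le n'/r$. Let $S=S_h$ and $\eta=\eta_h$, and put $S_{h+1}\setminus S$ into $X$. Let $H_0$ consist of the arcs which have one end in $S$, have the other end in $S_{h+1}$, and are tight at $\hat y$. This gives (c). Lemma 3 gives (d) for arcs with an end in $S$, because $B^2\eta>\tau(Q_r+2)$.

Now consider the undirected graph of nearly tight arcs on $V\setminus S$. Grow a breadth-first ball from any node. At some radius below $r$, the next layer has at most $n^{1/r}-1=O(\log n/r)$ times as many nodes as the ball. Make the arcs incident to the ball a block, and add the next layer to $X$. Delete the ball, but not the layer, and repeat on the remaining graph.

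The balls are disjoint, so the layers have total size $O(n'\log n/r)$. A node belongs to one ball, and otherwise enters these blocks only through layers. This gives (a). Every nearly tight arc with no end in $S$ is in a block, which completes (d).

In each new block set $\phi=1$ at the centre, and extend $\phi$ along the breadth-first tree by $\phi_u=\gamma_e\phi_v$. The values lie in $[B^{-r},B^r]$. Every other arc of the block closes a walk of at most $2r$ arcs through the centre. The centre is not in $S_0$, so this walk has gain 1 by Lemma 4. This gives (b). ∎

## 6 Computing brackets

In this section we prove Theorem 7. The lemmas are applied to subnetworks with $n'\le n$ nodes and $m'$ arcs. A node set is *small* if it has $\tilde O(n'/r)$ nodes. Each procedure below costs at most $\tilde O(r\log B)$ shortest-path computations on its subnetwork. We put $R=B^{60r}$.

We begin with a standard separator argument (compare [4]).

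**Lemma 5.** *We can delete a small set of nodes so that, inside each remaining strong component, every node reaches every other by at most $r$ arcs.*

*Proof.* In a strong component $C$, run forward and backward breadth-first searches from one node. If both have depth at most $r/2$, then $C$ is as required.

Otherwise consider the deeper search. Its first $\lfloor r/4\rfloor$ layers or its last $\lfloor r/4\rfloor$ layers contain at most half of $C$. Counting from that end, one of these layers has $O(\log n/r)$ times as many nodes as all preceding layers together. Delete it, and charge it to the nodes of the preceding layers.

Each new strong component lies on one side of the deleted layer. So each node is charged $O(\log n)$ times, and the deleted set is small. Every step deletes a node and takes linear time, and $n/r\le r$. ∎

**Lemma 6.** *Let $y$ be an $\varepsilon$-solution of $G$, and apply Theorem 6 to it. We can conclude that $G$ has no solution, or find a solution $y'$ of $G-X$ such that:*

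*(i) $y'=\hat y$ on $S$, and $|y'-y|\le B^{-46r}$ elsewhere;*

*(ii) each arc of $G-X$ in no block has slack at least $\tau/2$, even if arbitrary numbers from $[0,\eta]$ are added to the coordinates of $y'$ in $S$;*

*(iii) every solution $x\le y$ of $G$ satisfies $x\le y'$ outside $S\cup X$.*

*Proof.* In a block other than $H_0$, with balancing labeling $\phi$, the vector $y+\phi z$ is a solution exactly when $z_u-z_v\le s_e(y)/\phi_u$ on all arcs. A negative cycle shows that $G$ has no solution. Otherwise compute the greatest such $z\le0$.

All weights are at least $-2B^{r+1}\varepsilon$, so $|\phi z|\le2nB^{2r+1}\varepsilon\le B^{-46r}$. Set $y'=y+\phi z$ at the nodes of the block outside $X$. Set $y'=\hat y$ on $S$, and $y'=y$ at the remaining nodes. Then (i) and (iii) hold, and all block arcs of $G-X$ are satisfied.

Consider an arc in no block. Since $s_e(y)\ge-2B\varepsilon>-\tau$, property (d) gives $s_e(y)>\tau$. If it has no end in $S$, its slack changes by at most $2B^{1-46r}\le\tau/2$. If it has an end in $S$, its slack is at least $B^2\eta$. Each end then moves by at most $2\eta$, so the slack changes by at most $2(B+1)\eta\le B^2\eta/2$. This proves (ii). ∎

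The next lemma deals with unbounded variables.

**Lemma 7.** *Suppose every node of $G$ reaches every other by at most $r$ arcs. We can establish one of the following.*

*(A) Every solution of $G$ has all coordinates at most $R$.*

*(B) For a small set $X$, we have a positive solution $\psi$ of the homogeneous version of $G-X$. Moreover, if $G$ has a solution, then $G-X$ has a solution with all coordinates in $[-R,R]$.*

*Proof.* Apply Theorem 3, which allows arbitrary coefficients, with accuracy $\varepsilon/2$ to the system
$$y_u\le\gamma_ey_v+\varepsilon/2,\qquad 1\le y\le B^{2r}. \tag{2}$$

Suppose $G$ has a solution $x$ with largest coordinate $\mu>R$. Along an arc, $x_u\ge B^3$ implies $x_v\ge x_u/B-B\ge x_u/B^2$. So all coordinates are at least $\mu B^{-2r}$, and $B^{2r}x/\mu$ satisfies (2). Hence (A) holds if (2) is reported infeasible.

Otherwise we have an $\varepsilon$-solution of the homogeneous version of $G$, which has the solution 0. Lemma 6 turns it into an exact solution $\psi$ outside a small set $X$, with $1/2\le\psi\le2B^{2r}$. The homogeneous slack of each arc in no block is at least $\tau/2$. Here $\hat y$ is positive, so it is a balancing labeling of $H_0$. Thus every block has a balancing labeling with values in $[B^{-r},2B^{2r}]$.

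Now restore the constants $c_e$, and suppose $G$ has a solution. Each block is then a feasible system of difference constraints. It has a solution of absolute value at most $2nB^{3r+1}\le B^{5r}$.

The blocks are disjoint outside $X$. Combine their solutions, using 0 at nodes in no block. The other arcs are violated by at most $B^{7r}$. Adding $B^{48r}\psi$ gives a solution of $G-X$ with coordinates in $[-R,R]$. ∎

The vector $y'$ of Lemma 6 need not dominate the solutions on $S$. We now correct this.

**Lemma 8.** *We can conclude that $G$ has no solution in $[-R,R]^V$, or find a small set $X^*$ and a solution $b$ of $G-X^*$ which dominates every solution of $G$ in that box.*

*Proof.* Theorem 3 gives an $\varepsilon$-solution $y$ dominating all these solutions. Apply Lemma 6 to it. Let $K$ be the network on $S$ formed by the homogeneous versions of the arcs of $H_0$ with both ends in $S$. If $x$ is a solution of $G$ in the box, then
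$$z^x=\max\{x-\hat y,0\}$$
is a solution of $K$ with $0\le z^x\le\eta$.

Apply Lemma 5 to $K$, and Lemma 7 to each resulting component. Let $X'$ be the set of all nodes deleted in these steps.

- In case (A), every non-negative solution of the component is zero, since solutions can be scaled. Use the bracket $0\le0$ and the upper bound 0.
- In case (B), use the bracket $0\le t\psi$ with $t\psi\ge\eta$, and the upper bound $\eta$.

With the components as groups, in reverse topological order, Lemma 1 finds the greatest solution $z\ge0$ of $K-X'$ under these bounds. It dominates every $z^x$.

Let $X^*=X\cup X'$. Put $b=\hat y+z$ on $S\setminus X'$ and $b=y'$ elsewhere. The arcs of $H_0$ hold by the choice of $z$. The other blocks avoid $S$, and the arcs in no block hold by (ii). Domination outside $S$ follows from (iii). ∎

**Proof of Theorem 7.** Apply Lemma 5 to $G$. The groups will be what remains of the strong components, in reverse topological order.

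For a component $C$, apply Lemma 7 to $C$ and to its mirror, and let $C'$ be the part not deleted. Assume that $G$ has a solution. Then $C'$ has a solution $x^0$ with coordinates in $[-R,R]$. This is part of (B) if (B) occurs in either direction, and it is immediate if (A) occurs in both.

Apply Lemma 8 to $C'$ to get $b$. If $C$ is in case (B), add a multiple of $\psi$ to $b$ so that $b\ge U$. The result is still a solution.

If $C$ is in case (A), let $x$ be any solution of $G$. Then $\max\{x,x^0\}$ is a solution of $C'$ with coordinates in $[-R,R]$, so $x\le b$.

The same construction on the mirror gives $a$. Restrict both vectors to the nodes deleted by neither construction. They enclose every solution of $G$ in $[L,U]$. If Lemma 8 reports infeasibility, or $a\le b$ fails, then there is no such solution.

The components are disjoint, so the costs and the sizes of the deleted sets add up to the stated bounds. ∎

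## 7 The approximation algorithm

In this section we prove Theorem 3. The coefficients are now arbitrary, and $\varepsilon$ and $R$ no longer have the values fixed earlier. Let $\Delta=1/400$, and let $\delta=\Theta(1/\log^2n)$ be at most $\Delta/6$ and at most $\Delta/(c_0\log^2n)$.

**Lemma 9.** *Let $G$ have a greatest solution $y^+$. Let $a<b$ be solutions with $y^+-b\le\lambda(b-a)$, where $0<\lambda\le8$. With $\tilde O(1)$ shortest-path computations we can find a solution $b'\ge b$ with $y^+-b'\le(1-\delta/3)\lambda(b-a)$.*

*Proof.* Put $w=\lambda(b-a)$ and substitute $y=b+wz$. The arcs become
$$z_u\le\beta_ez_v+\sigma_e,\qquad \beta_e=\gamma_ew_v/w_u,\quad \sigma_e=s_e(b)/w_u\ge0 .$$
The greatest solution $z^*$ lies in $[0,1]^V$. Since $z=-1/\lambda$ is a solution, $\beta_e\le1+8\sigma_e$.

Call $\sigma_e$ the *length* of $e$, and call $\ell_e=\min\{1/4,\max\{0,1-\beta_e\}\}$ its *loss*. Then $z^*_u\le(1-\ell_e)z^*_v+9\sigma_e$. For every walk $P$ starting at $u$, it follows that
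$$z^*_u\le \exp(-\ell(P))+9\sigma(P). \tag{3}$$

A node is *blocked* if it starts a walk of loss at least $1/4$ and length at most $\delta$. We first find a set $Z$ containing all blocked nodes, such that each node of $Z$ starts a walk of loss at least $1/8$ and length at most $\Delta+5\delta$.

*Finding $Z$.* Give the arcs the weights $\omega_e=\sigma_e/(8\delta)-\ell_e$. A walk is *descending* if its weight is at most $-1/8$ and every prefix has weight at most $1/8$. We use three facts.

- The walk of a blocked node is descending.
- In a descending walk, the shortest prefix of loss at least $1/8$ has loss at most $3/8$, and hence length at most $4\delta$.
- A negative cycle, started after its heaviest prefix and repeated, gives a descending walk.

Delete arcs by Theorem 2, using the lengths $\sigma$. Mark all nodes of the strong components which contain a negative cycle. The remaining graph on the unmarked nodes has no negative cycle, so we can compute a feasible potential for $\omega$ on it. In this graph, Dijkstra's algorithm computes the greatest solution of
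$$g_u=\min\Bigl\{0,\ \min_{e=(u,v)}\max\{-1/4,\ \omega_e+g_v\}\Bigr\}.$$
The key is $g$ minus the potential; the maximum can only raise a proposed key. By expanding the recurrence, $g_u\le-1/8$ exactly when $u$ starts a descending walk in this graph. Mark these nodes too.

Repeat this $\tilde O(1)$ times independently. Let $Z$ consist of the nodes from which a marked node is at distance at most $\delta$. Each node of $Z$ starts a walk of the required kind. The walk of a blocked node survives in some trial. It then meets a marked component, or it is a descending walk of the remaining graph. In both cases the blocked node is in $Z$.

*Taking the step.* Cut any walk in $G-Z$ into pieces of loss in $[1/4,1/2)$ and a remainder of loss below $1/4$. Every full piece has length above $\delta$. So for the weights $\sigma_e/(2\delta)-\ell_e$, every walk in $G-Z$ has weight at least $-1/4$.

Let $\pi_u$ be 1 plus the least weight of a walk from $u$ in $G-Z$, the empty walk included. Then $3/4\le\pi\le1$, and on the arcs of $G-Z$,
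$$\pi_u\le(1-\ell_e)\pi_v+\sigma_e/(2\delta).$$
Let $d_u$ be the minimum of $\delta$ and the distance from $u$ to $Z$. Set $z=\pi d/2$ outside $Z$, and $z=0$ on $Z$.

We check an arc $(u,v)$. If it has an end in $Z$, or if $\sigma_e\ge\delta$, then $z_u\le\sigma_e$. Otherwise $\ell_e<1/4$, because $u$ is not blocked, so $\beta_e\ge1-\ell_e$. In that case
$$2z_u\le\pi_ud_v+\sigma_e\le\beta_e\pi_vd_v+\tfrac32\sigma_e\le2(\beta_ez_v+\sigma_e).$$
Thus $z$ is a solution.

If $d_u=\delta$, then $z_u\ge3\delta/8$. If $d_u<\delta$, then (3) gives $z^*_u\le \exp(-1/8)+9(\Delta+6\delta)<0.93$. In both cases $z^*_u-z_u\le1-\delta/3$. Take $b'=b+wz$. ∎

**Proof of Theorem 3.** Denote the required accuracy by $\varepsilon^*$. Represent the bounds by the loops $y_v\le y_v/2+U_v/2$ and $y_v\le2y_v-L_v$. Let $P_\varepsilon$ be the set of $\varepsilon$-solutions. It is the solution set of the network with constants $c_e+\varepsilon_e$, where $\varepsilon_e=\varepsilon(1+\gamma_e)$. It is contained in $[L-3\varepsilon,U+3\varepsilon]$.

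Let $W$ be the difference between the greatest and least elements of $P_\varepsilon$. We decrease $\varepsilon$ in phases, maintaining
$$a,b\in P_\varepsilon,\qquad a<b,\qquad W\le8(b-a). \tag{4}$$
Initially $\varepsilon=2R$, $a=-R$ and $b=R$, and $W\le14R$.

A phase starts by applying Lemma 9 repeatedly to the current network and to its mirror. After $\tilde O(1)$ applications, $a$ and $b$ are within $W/8$ of the least and greatest elements. Put $\bar y=(a+b)/2$ and $w=(b-a)/2$, so that $W\le3w$.

Let $s_e$ be the slack of $\bar y$ in the current network. Both $\bar y+w$ and $\bar y-w$ are in $P_\varepsilon$, so $|\gamma_ew_v-w_u|\le s_e$. The slack of $\bar y+wz$ equals
$$s_e+w_u(z_v-z_u)+(\gamma_ew_v-w_u)z_v. \tag{5}$$
Solve the difference constraints
$$w_u(z_u-z_v)\le s_e/2-\varepsilon_e/8\quad(e\in E),\qquad |z_v|\le3/8\quad(v\in V). \tag{6}$$

If $x\in P_0$, then $z=(x-\bar y)/(8w)$ has $|z|\le3/8$, and the slack of $\bar y+wz$ is at least $7s_e/8+\varepsilon_e/8$. By (5), this $z$ satisfies (6). So if (6) is infeasible, we report that $P_0$ is empty.

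Conversely, for any solution $z$ of (6), expression (5) is at least $\varepsilon_e/8$. So $o=\bar y+wz$ lies in $P_{7\varepsilon/8}$. The points $(o+a)/2$ and $(o+b)/2$ lie in $P_{15\varepsilon/16}$ and differ by $w\ge W/3$. They satisfy (4) for $15\varepsilon/16$, and the phase ends.

After $O(\log(R/\varepsilon^*))$ phases we first have $\varepsilon\le\varepsilon^*/2$. Another $\tilde O(\log(R/\varepsilon^*))$ applications of Lemma 9 bring $b$ within $\varepsilon$ of the greatest element of $P_\varepsilon$. Then $b+\varepsilon$ lies in $P_{2\varepsilon}$ and dominates all of $P_0$. ∎

**Remark 1.** Our theorems count arithmetic operations. They do not give the same bounds on bit operations, and writing down an extreme solution can already take $\Omega(n^2)$ bits. As stated, the algorithm does not round its iterates, and we make no claim about the lengths of its intermediate numbers.

## 8 Further questions

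The exponent $3/4$ arises because the links are restored separately. Can they be restored together, giving a bound near $m\sqrt n\log B$?

Optimising a linear objective over a two-variable system is equivalent to the minimum-cost generalised flow problem, which has a strongly polynomial algorithm [7]. We can test a flow for optimality in subquadratic arithmetic time when the coefficients are small, but we do not know how to find an optimal one that fast. Can Theorem 6 be combined with the contractions of [17] to do so?

Finally, our use of denominators is essential. Is there a strongly polynomial algorithm for two-variable systems with a bound polynomially below $mn$?
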